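\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tg}{\widetilde g}
\newcommand{\tih}{\widetilde h}
\newcommand{\ii}{\mathbf{i}}

\title{The Relative Error Threshold for Quasi-Strongly Monotone\\ Equations and Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extragradient method solves an $L$-Lipschitz, $\mu$-quasi-strongly monotone equation in $\R^d$ with $O(\kappa\ln(1/\varepsilon))$ operator evaluations, where $\kappa=L/\mu$. It is known to keep this rate under a relative error $\alpha$ that is a small multiple of $\kappa^{-1/2}$. We prove that this noise level is a limit of the problem class itself. First, deterministic methods have a sharp threshold at a universal constant $\theta_*\in(4.2,8]$. For fixed $\theta=\alpha^2\kappa$ and large $\kappa$, $O(\kappa\ln(1/\varepsilon))$ evaluations suffice in every dimension if $\theta<\theta_*$, whereas $d/2-1$ evaluations guarantee no progress at all if $\theta>\theta_*$. Second, once $\alpha^2\kappa$ and $d$ exceed an absolute constant, every randomized method needs $(\alpha^2\kappa)^{\Omega(d)}$ evaluations to halve its initial bound on the distance to the solution. This holds even for operators of smooth nonconvex-nonconcave min-max problems. For $\alpha\le1/20$ and $d\ge\ln(1/\alpha)$ we give a method that matches this lower bound up to the constant in the exponent.
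\end{abstract}

\section{Introduction}\label{sec:intro}

An iterative method seldom sees the exact values of the operator it works with. The values are rounded, compressed, or produced by an inner solver that is stopped early, and the resulting error is often proportional to the value itself. The usual model, which goes back to Polyak~\cite{polyak}, replaces an operator $g:\R^d\to\R^d$ by an oracle $\tg$ with
\begin{equation}\label{eq:noise}
\|\tg(z)-g(z)\|\le\alpha\|g(z)\|\qquad\text{for all }z,
\end{equation}
where $\alpha\in[0,1)$ and the norm is Euclidean. Gradient descent converges linearly on smooth strongly convex functions for every such $\alpha$. In that setting the error can slow a method down, but the problem stays tractable.

\textbf{Equations and min-max problems with inexact oracles.}
We study the nonlinear equation (NE)
\begin{equation}\label{eq:ne}
g(z)=0
\end{equation}
and the saddle point problem (SPP)
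\begin{equation}\label{eq:spp}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}f(x,y),
\end{equation}
which leads to \eqref{eq:ne} with $g=(\nabla_xf,-\nabla_yf)$. Vasin et al.~\cite{source} analyzed first-order methods for both problems under \eqref{eq:noise}. For $L$-Lipschitz, $\mu$-quasi-strongly monotone operators they showed that the extragradient method (EG) keeps its complexity $O(\kappa\ln(1/\varepsilon))$, $\kappa=L/\mu$, when $\alpha\lesssim\kappa^{-1/2}$. Their estimate of the admissible error for large $\kappa$ is about $0.39\,\kappa^{-1/2}$.

The guiding question of~\cite{source} is how much relative noise first-order methods can bear, and how the noise trades off against oracle complexity. We address it for their class of NEs and for all methods at once. The picture differs sharply from minimization. When $\alpha$ grows by a constant factor at the scale $\kappa^{-1/2}$, the complexity passes from the noiseless rate to an exponential in the dimension.

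\textbf{Related works on relative error.}
For smooth strongly convex minimization with $\alpha\le1/3$, the method of~\cite{source} needs $O((\sqrt\kappa+\alpha\kappa)\ln(1/\varepsilon))$ calls. The term $\alpha\kappa$ was improved to $\alpha^2\kappa$ in~\cite{vtg,longtails}. Vasin and Gasnikov~\cite{vg} proved a lower bound for linear-span methods on quadratics, in which the exponent of $\kappa$ is $\pi/(2\pi-2\arcsin\alpha)$. All these bounds are polynomial and dimension-free. For SPPs, \cite{source} shows that two variants of gradient descent-ascent can fail when $\alpha\ge1/\kappa$. That result concerns those two methods only.

\textbf{Related works on nonmonotone problems.}
Quasi-strong monotonicity is a common substitute for strong monotonicity in the analysis of games; see, e.g.,~\cite{loizou}. With exact values even the weaker Minty condition allows an algorithm that is polynomial in $d$ and $\ln(1/\varepsilon)$~\cite{minty}. The weak Minty condition~\cite{ddj,akw} is related to our setting, as Remark~\ref{rem:explicit} explains.

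Without such structure, fixed point problems require exponentially many queries. This was proved by Hirsch, Papadimitriou and Vavasis~\cite{hpv}. Their construction was adapted to randomized methods in~\cite{babichenko} and to the Euclidean norm in~\cite{rubinstein}. Hardness of min-max problems was proved under joint constraints in~\cite{dsz} and under product constraints by Bernasconi and Castiglioni~\cite{bc}. Bernasconi, Castiglioni, Celli and Hollender~\cite{bcch} then obtained a bound of $2^{d^{\Omega(1)}}$ queries on the cube, at an accuracy that is inverse polynomial in $d$. Those instances are hard with exact oracles, whereas EG solves ours at a dimension-free linear rate when the oracle is exact. We use the hidden path idea of~\cite{hpv,rubinstein} and the central gadget of~\cite{bc,bcch}. We rebuild both with constants independent of $d$, because any polynomial loss in $d$ would move the noise threshold.

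\textbf{Contributions.}
All results are for Lipschitz, quasi-strongly monotone operators accessed only through \eqref{eq:noise}.

\underline{NEs.} We identify a constant $\theta_*\in(4.2,8]$, defined by an extremal problem for nonexpansive maps of Hilbert space. As $\kappa\to\infty$, the level $\alpha=\sqrt{\theta_*/\kappa}$ is the exact threshold for deterministic methods with dimension-free complexity (Theorem~\ref{thm:sharp}). Below it the noiseless rate is attainable.

\underline{SPPs.} If $\alpha^2\kappa$ and $d$ exceed an absolute constant, every randomized method needs $(\alpha^2\kappa)^{\Omega(d)}$ calls, even on operators of smooth nonconvex-nonconcave SPPs (Theorem~\ref{thm:lower}). Hence the noise tolerance of EG on this class is optimal up to a constant factor among all methods whose cost is subexponential in $d$.

\underline{Tradeoff.} In the same regime, if also $\alpha\le1/20$ and $d\ge\ln(1/\alpha)$, halving the distance bound costs $(\alpha^2\kappa)^{\Theta(d)}$ calls (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}).

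\textbf{Paper organization.}
Section~\ref{sec:ne} contains the model, the algorithm and the sharp threshold. Section~\ref{sec:spp} contains the exponential lower bound. The proofs are in Appendices~\ref{app:ne} and~\ref{app:spp}.

\section{Nonlinear equations}\label{sec:ne}

We use the assumptions under which EG is analyzed in~\cite{source}.

\begin{assumption}\label{as:qsm}
The operator $g:\R^d\to\R^d$ is $L$-Lipschitz and $\mu$-quasi-strongly monotone with $\mu>0$. That is, there is a point $z^*$ such that for all $z,z'$
\[
\|g(z)-g(z')\|\le L\|z-z'\|,\qquad \ip{g(z)}{z-z^*}\ge\mu\|z-z^*\|^2 .
\]
\end{assumption}

\begin{assumption}[Relative noise]\label{as:noise}
The only access to $g$ is through a fixed map $\tg$ satisfying \eqref{eq:noise}. We call such a map an $\alpha$-oracle for $g$.
\end{assumption}

Under Assumption~\ref{as:qsm}, $z^*$ is the unique solution of \eqref{eq:ne}. A \emph{method} is given $d,\mu,L,\alpha$, a point $z^0$ and a number $R\ge\|z^0-z^*\|$. It queries $\tg$ at arbitrary adaptively chosen points and returns a point $\hat z$. We impose no span condition and no limit on memory or arithmetic. The method reaches \emph{accuracy} $\varepsilon\in(0,1/2]$ if $\|\hat z-z^*\|\le\varepsilon R$.

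For a map $h$ of a real Hilbert space into itself, put
\[
\Phi_h(w)=\|h(w)\|+\ip{h(w)}{w}.
\]
Define
\begin{equation}\label{eq:sigma}
\sigma_*=\sup\Big\{\inf_{w\in\ell^2}\Phi_h(w)\ :\ h:\ell^2\to\ell^2\text{ is $1$-Lipschitz}\Big\},\qquad \theta_*=\frac1{\sigma_*}.
\end{equation}
In finite dimension Brouwer's theorem gives $\inf\Phi_h\le0$. In $\ell^2$ that theorem fails even for Lipschitz maps and approximate fixed points~\cite{bs,ls}, and $\sigma_*$ measures one form of this failure.

\begin{theorem}\label{thm:sharp}
We have $4.2<\theta_*\le8$. For every $\theta>0$ with $\theta\ne\theta_*$ there are constants $\kappa_\theta$ and $C_\theta$ such that the following holds for all $\kappa\ge\kappa_\theta$ and all $d$.
\begin{enumerate}
\item[(a)] If $\theta<\theta_*$ and $\alpha^2\kappa\le\theta$, then a deterministic method reaches accuracy $\varepsilon$ with at most $C_\theta\,\kappa\ln(1/\varepsilon)$ calls on every instance satisfying Assumptions~\ref{as:qsm} and~\ref{as:noise}.
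\item[(b)] If $\theta>\theta_*$ and $\alpha^2\kappa\ge\theta$, then for every deterministic method making at most $d/2-1$ calls there is an instance satisfying Assumptions~\ref{as:qsm} and~\ref{as:noise} with $\|\hat z-z^*\|\ge\|z^0-z^*\|=R$.
\end{enumerate}
\end{theorem}

In high dimension the rate in (a) is optimal already for exact oracles~\cite{zhz}. It is attained by Algorithm~\ref{alg:cert}, which follows the pattern of hyperplane projection methods~\cite{ss}. Each iteration rescales the operator near the current point and looks for a point where $\Phi$ is small. The oracle value there certifies a direction of progress.

\begin{algorithm}[ht]
\caption{Certificate method.}\label{alg:cert}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z^0$, $R_0=R$, $L$, parameters $\beta,\delta,b,c>0$.
\FOR{$k=0,\dots,N-1$}
\STATE Let $\tih(w)=\tg(z^k+\beta R_kw)/(\beta LR_k)$.
\STATE Find a \emph{certificate}: a point $w$ with $\|w\|\le b$ and $\Phi_{\tih}(w)\le c$.
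\STATE $z^{k+1}=z^k-\delta\beta R_k\,\tih(w)/\|\tih(w)\|$, or $z^{k+1}=z^k$ if $\tih(w)=0$.
\STATE $R_{k+1}=R_k\sqrt{1-\delta^2\beta^2}$.
\ENDFOR
\STATE \textbf{Output:} $z^N$.
\end{algorithmic}
\end{algorithm}

Above the threshold, certificates still exist and can be found by a grid search.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:qsm} and~\ref{as:noise} hold with $\alpha\le1/20$ and $\alpha^2\kappa\ge1$. Then Algorithm~\ref{alg:cert} with $\beta=20\alpha/9$, $\delta=1/3$, $b=2$ and $c=1/(12\alpha^2\kappa)$ can be implemented so that it reaches accuracy $\varepsilon$ with at most
\[
(200\,\alpha^2\kappa)^d\,\big\lceil 4\alpha^{-2}\ln(1/\varepsilon)\big\rceil
\]
oracle calls.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:ne}.

\begin{remark}\label{rem:explicit}
The constants in Theorem~\ref{thm:sharp}(a) come from a compactness argument and are not explicit. For $\theta<4$ a plain fixed point iteration finds the certificates; see Remark~\ref{rem:picard}. The value $4$ has a simple meaning. Our assumptions imply
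\[
\ip{\tg(z)}{z-z^*}\ge-\frac{\alpha^2}{4\mu}\|g(z)\|^2 ,
\]
which resembles the weak Minty condition with parameter $\alpha^2/(4\mu)$. For exact oracles, parameters below $1/L$ are handled in~\cite{akw}, and this corresponds to $\alpha^2\kappa<4$. The true threshold lies strictly beyond that range. We do not know the exact value of $\theta_*$.
\end{remark}

\section{Saddle point problems}\label{sec:spp}

Now let $g=(\nabla_xf,-\nabla_yf)$ satisfy Assumption~\ref{as:qsm}. Integration along rays from $z^*=(x^*,y^*)$ gives $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $x,y$. So $z^*$ is a global saddle point of \eqref{eq:spp}, although $f$ need not be convex-concave. The next theorem shows that, further above the threshold, neither this structure nor randomization avoids an exponential cost.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_*,C_*>0$ with the following property. Let $d\ge C_*$, $\alpha\in(0,1)$ and $\alpha^2\kappa\ge C_*$. Then for a suitable split $d=d_x+d_y$ and every randomized method making at most
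\[
(\alpha^2\kappa)^{c_*d}
\]
calls, there are a $C^\infty$ function $f$ on $\R^{d_x}\times\R^{d_y}$ whose operator $g$ satisfies Assumption~\ref{as:qsm} with $\|z^0-z^*\|\le R$, and an $\alpha$-oracle for $g$, such that $\|\hat z-z^*\|>R/2$ with probability at least $0.9$.
\end{theorem}

The proof is in Appendix~\ref{app:spp}. The hard instance has two groups of variables. In the first group the operator is a weak linear attraction to the solution. The second group carries a small-scale landscape whose approximate stationary points are exponentially hard to find. This landscape keeps $\|g\|$ above a multiple of $\mu R/\alpha$ at all points that the method manages to query. At those points the oracle may add a constant vector that erases the location of the solution.

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the tradeoff between noise and complexity.

\begin{corollary}\label{cor:tight}
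Let $\alpha\le1/20$, $\alpha^2\kappa\ge\max\{C_*,2\}$ and $d\ge\max\{C_*,\ln(1/\alpha)\}$. Under Assumptions~\ref{as:qsm} and~\ref{as:noise}, the worst-case number of calls needed to reach accuracy $1/2$ is $(\alpha^2\kappa)^{\Theta(d)}$. This holds for NEs and for SPPs of total dimension $d$, and both for deterministic methods and for randomized methods with success probability $1/2$.
\end{corollary}

\begin{remark}
There is no such transition for minimization. If $g=\nabla f$ satisfies Assumption~\ref{as:qsm}, then
\[
\tfrac\mu2\|z-z^*\|^2\le f(z)-f(z^*)\le\tfrac L2\|z-z^*\|^2\le\tfrac{L}{2\mu^2}\|\nabla f(z)\|^2 .
\]
This includes a Polyak--{\L}ojasiewicz inequality, so gradient descent converges at a dimension-free linear rate for every $\alpha<1$~\cite{polyak}. Relative error therefore separates minimization from min-max exponentially, under the same assumption on the operator.
\end{remark}

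\begin{remark}
Our lower bounds make no claim about monotone operators or convex-concave functions, and the oracle does not return values of $f$. The constant $C_*$ is large and we have not optimized it. For $\theta_*<\alpha^2\kappa<C_*$ we prove only the linear lower bound of Theorem~\ref{thm:sharp}(b), which concerns general operators.
\end{remark}

\appendix

\section{Missing proofs for Section~\ref{sec:ne}}\label{app:ne}

\subsection{Bounds on the critical constant}

The map in the next lemma is the classical feature map of the Gaussian kernel~\cite{bargmann}. We order its coordinates so that, apart from a common factor, coordinate $j$ depends only on $w_1,\dots,w_{j-1}$.

\begin{lemma}\label{lem:fock}
There is a $1$-Lipschitz map $\Psi:\ell^2\to\ell^2$ with $\|\Psi(w)\|=1$ and $|\ip{\Psi(w)}{w}|\le2$ for all $w$.
\end{lemma}

\begin{proof}
Let $p_1<p_2<\cdots$ be the primes. For a positive integer $j=\prod_ip_i^{m_i}$ put
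\[
\Psi_j(w)=e^{-\|w\|^2/2}\prod_i\frac{w_i^{m_i}}{\sqrt{m_i!}} .
\]
Unique factorization and the exponential series give $\ip{\Psi(w)}{\Psi(w')}=e^{-\|w-w'\|^2/2}$. Hence $\|\Psi(w)\|=1$ and
\[
\|\Psi(w)-\Psi(w')\|^2=2-2e^{-\|w-w'\|^2/2}\le\|w-w'\|^2 .
\]

Fix $w$ and let $S_k=\sum_{j\le k}\Psi_j(w)^2$ and $q_k=\sum_{i\ge k}w_i^2$. Since $p_i>i$, an integer $j\le k$ involves only primes $p_i$ with $i<k$. So for $k\ge1$
\[
0<S_k\le e^{-\|w\|^2}\exp\Big(\sum_{i<k}w_i^2\Big)=e^{-q_k}.
\]
By the Cauchy--Schwarz inequality and comparison of sums with integrals,
\[
\ip{\Psi(w)}{w}^2\le\sum_{k\ge1}\frac{S_k-S_{k-1}}{\sqrt{S_k}}\cdot\sum_{k\ge1}(q_k-q_{k+1})e^{-q_k/2}
\le\int_0^1\frac{dS}{\sqrt S}\cdot\int_0^\infty e^{-q/2}\,dq=4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sigma}
We have $1/8\le\sigma_*\le0.236$, and therefore $4.2<\theta_*\le8$.
\end{lemma}

\begin{proof}
The map $h(w)=\frac14\Psi(4w)$ is $1$-Lipschitz and has $\Phi_h\ge\frac14-\frac2{16}=\frac18$.

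Conversely, let $h$ be $1$-Lipschitz. By the contraction principle there is $w_0$ with $w_0=-0.99\,h_0$, where $h_0=h(w_0)$. Put $s=\|h_0\|$. If $s\le3/8$, then $\Phi_h(w_0)=s-0.99s^2<0.236$.

If $s>3/8$, let $w_1=-\frac74h_0$ and $h_1=h(w_1)$. Then $\|h_1-h_0\|\le0.76s$, so $2\ip{h_1}{h_0}\ge\|h_1\|^2+0.42s^2$. It follows that
\[
\Phi_h(w_1)\le\|h_1\|-\tfrac78\|h_1\|^2-0.36s^2\le\tfrac27-0.36s^2<0.236 .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:sharp}(a)}

The map $\tih$ in Algorithm~\ref{alg:cert} is an $\alpha$-oracle for the $1$-Lipschitz map $h(w)=g(z^k+\beta R_kw)/(\beta LR_k)$.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:qsm} and~\ref{as:noise} hold, let $\delta\le1/2$, and suppose that
\begin{equation}\label{eq:params}
\beta(b+1)\le\delta,\qquad \frac{(1+\delta)\alpha}{1-\alpha}\le(1-\delta)\beta,\qquad c\beta^2\kappa<(1-\delta)^2 .
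\end{equation}
If a certificate is found at every iteration, then $\|z^k-z^*\|\le R_k$ for all $k$. In particular, $\lceil2(\delta\beta)^{-2}\ln(1/\varepsilon)\rceil$ iterations give accuracy $\varepsilon$.
\end{lemma}

\begin{proof}
Assume $\|z^k-z^*\|\le R_k$. Let $w$ be the certificate, $y=z^k+\beta R_kw$, $G=\tg(y)$ and $r=\|y-z^*\|$. Then $r\le(1+\delta)R_k$.

If $r<(1-\delta)R_k$, the first condition in \eqref{eq:params} gives
\[
\|z^{k+1}-z^*\|\le(1-\delta+\beta b+\delta\beta)R_k\le(1-\delta\beta)R_k\le R_{k+1}.
\]

Now let $r\ge(1-\delta)R_k$. Multiply $\Phi_{\tih}(w)\le c$ by $\beta^2LR_k^2$ and use the third condition:
\[
\beta R_k\|G\|+\ip{G}{y-z^k}\le c\beta^2LR_k^2<\mu r^2 .
\]
Since $\|G-g(y)\|\le\frac\alpha{1-\alpha}\|G\|$, Assumption~\ref{as:qsm} and the second condition give
\[
\ip{G}{y-z^*}\ge\mu r^2-(1-\delta)\beta R_k\|G\| .
\]
Subtracting, we get $\ip{G}{z^k-z^*}>\delta\beta R_k\|G\|$. So $G\ne0$, and expanding the square yields $\|z^{k+1}-z^*\|^2\le R_k^2-\delta^2\beta^2R_k^2$.
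\end{proof}

We need one consequence of Brouwer's theorem. Let $h$ be a continuous map of a finite-dimensional Euclidean space into itself, and let $\Pi$ be the projection onto the ball of radius $2$ about the origin. A fixed point $\bar w$ of $w\mapsto\Pi(w-h(w))$ minimizes $\ip{h(\bar w)}{\cdot}$ over this ball. Thus
\begin{equation}\label{eq:brouwer}
\|\bar w\|\le2,\qquad \ip{h(\bar w)}{\bar w}=-2\|h(\bar w)\| .
\end{equation}
Note also that $a\mapsto\|a\|+\ip aw$ is $3$-Lipschitz when $\|w\|\le2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The stated parameters satisfy \eqref{eq:params}, and $2(\delta\beta)^{-2}\le4\alpha^{-2}$. Put $\eta=c/4\le1/48$. At each iteration, query an $\eta$-net of the ball of radius $2$ that lies in this ball and has at most $(1+4/\eta)^d\le(200\alpha^2\kappa)^d$ points.

Let $\bar w$ satisfy \eqref{eq:brouwer}, let $s=\|h(\bar w)\|$, and let $w$ be a net point within $\eta$ of $\bar w$. Then $\|\tih(w)-h(\bar w)\|\le\eta+\alpha(s+\eta)$, and so
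\[
\Phi_{\tih}(w)\le s-2s+\eta s+3\big(\eta+\alpha(s+\eta)\big)\le4\eta=c .
\]
The net therefore contains a certificate, and Lemma~\ref{lem:step} applies.
\end{proof}

\begin{lemma}\label{lem:compact}
For every $c>\sigma_*$ there are $b,\alpha_0>0$, an integer $J$ and a deterministic procedure with the following property. For every $d$, every $1$-Lipschitz $h:\R^d\to\R^d$ and every $\alpha_0$-oracle $\tih$ for $h$, the procedure makes at most $J$ calls and finds $w$ with $\|w\|\le b$ and $\Phi_{\tih}(w)\le c$.
\end{lemma}

\begin{proof}
All noise levels in this proof are at most $1/20$. Query $s=\|\tih(0)\|$. If $s\ge20$, take $w=-2\tih(0)/s$. Then
\[
\|\tih(w)-\tih(0)\|\le2+\tfrac1{20}(2\|h(0)\|+2)\le s/3,
\]
and hence $\Phi_{\tih}(w)\le s-2s+s=0$.

Now let $s<20$. Fix a list $r^1=0,r^2,r^3,\dots$ of all finitely supported rational sequences, with repetitions allowed, such that $r^j_i=0$ for $i\ge j$. The procedure queries
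\[
w_j=\sum_{i<j}r^j_i\,\tih(w_i),\qquad j=1,\dots,J .
\]
Since $\|\tih(w)\|\le2(22+\|w\|)$, induction bounds $\|w_j\|$ and $\|\tih(w_j)\|$ by constants that depend only on $j$. It remains to show that, for some $J$ and $\alpha_0$, one of these points always has $\Phi_{\tih}(w_j)\le c$.

Suppose not. Then for each $J\ge20$ there is a pair $h,\tih$ with noise level $1/J$ and $\|\tih(0)\|<20$ such that $\Phi_{\tih}(w_j)>c$ for all $j\le J$. By a diagonal argument, all inner products $\ip{\tih(w_i)}{\tih(w_j)}$ converge along a subsequence $J\to\infty$. The limit matrix is positive semidefinite, so it is the Gram matrix of some vectors $a_1,a_2,\ldots\in\ell^2$. Put $\bar w_j=\sum_{i<j}r^j_ia_i$. As the noise level tends to zero, we obtain
\[
\|a_i-a_j\|\le\|\bar w_i-\bar w_j\|,\qquad \|a_j\|+\ip{a_j}{\bar w_j}\ge c\qquad\text{for all }i,j .
\]
The points $\bar w_j$ are dense in the closed span $\mathcal H$ of the $a_j$. So $\bar w_j\mapsto a_j$ extends to a $1$-Lipschitz map $\bar h:\mathcal H\to\mathcal H$ with $\Phi_{\bar h}\ge c>0$. By \eqref{eq:brouwer}, $\mathcal H$ is not finite-dimensional. It is therefore isometric to $\ell^2$, which contradicts $c>\sigma_*$.
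\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
An oracle remains valid when $\alpha$ is increased, so we may assume $\alpha^2\kappa=\theta$. Since $\theta\sigma_*<1$, we can choose $c>\sigma_*$ and $\delta\in(0,1/2]$ with $c\theta(1+\delta)^2<(1-\delta)^6$. Take $b,\alpha_0,J$ from Lemma~\ref{lem:compact} and put $\beta=(1+\delta)\alpha/(1-\delta)^2$.

For large $\kappa$ we have $\alpha\le\min\{\alpha_0,\delta\}$ and $\beta(b+1)\le\delta$. Then \eqref{eq:params} holds. Each iteration costs at most $J$ calls, and $\beta^{-2}\le\kappa/\theta$. Lemma~\ref{lem:step} gives the claim.
\end{proof}

\begin{remark}\label{rem:picard}
If $\theta<4$, we can take $c>1/4$ and fix $\lambda\in(0,1)$ with $1/(4\lambda)<c$. The solution of $\bar w=-\lambda h(\bar w)$ has $\Phi_h(\bar w)\le1/(4\lambda)$. In the case $s<20$ it also has $\|\bar w\|\le22/(1-\lambda)$. The iteration $w_1=0$, $w_{j+1}=-\lambda\tih(w_j)$ satisfies
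\[
\|w_{j+1}-\bar w\|\le\lambda(1+\alpha)\|w_j-\bar w\|+\alpha\|\bar w\| .
\]
For small $\alpha$ it therefore finds a certificate in a number of steps that depends only on $c$ and $\lambda$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

Translating and rescaling the variable, and multiplying the operator by a constant, change neither $\alpha$ nor $\kappa$. So in both lower bounds we take $z^0=0$ and $R=1$, and choose $\mu$ freely.

\emph{An operator on Hilbert space.}
Since $\theta\sigma_*>1$, there are $c>1/\theta$ and a $1$-Lipschitz $h:\ell^2\to\ell^2$ with $\Phi_h\ge c$. Choose $\delta\in(0,1)$ so that $\nu=(1+\delta)/(1-\delta)$ satisfies $(1+\delta)^3\nu^2\le c\theta$.

Replace $h$ by its composition with the projection onto the ball of radius $c/\delta$ about the origin. The new map is bounded and $1$-Lipschitz. Where the projection changes the value, we still have $\Phi_h\ge0$, and $\delta\|h\|=c$. Hence
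\begin{equation}\label{eq:trunc}
(1+\delta)\|h(\xi)\|+\ip{h(\xi)}{\xi}\ge c\qquad\text{for all }\xi\in\ell^2 .
\end{equation}

Put $\mu=(1+\delta)/\kappa$, $\rho=\sqrt{(1+\delta)\mu/c}$ and $\chi(v)=\max\{0,1-|v-1|/\delta\}$. On $\ell^2\oplus\R$ define
\[
G(w,v)=\mu\,(w,v)+\chi(v)\,\big(\rho h(\xi),\ \nu\rho^2\|h(\xi)\|-\mu\big),\qquad \xi=w/\rho .
\]
As $\kappa\to\infty$, the vector multiplying $\chi$ has norm $O(\rho)$ and Lipschitz constant $1+O(\rho)$. So $G$ is Lipschitz with constant $1+\delta=\kappa\mu$ for large $\kappa$. On the support of $\chi$ we have $\nu v\ge1+\delta\ge v$. Thus \eqref{eq:trunc} gives
\[
\ip{G(w,v)}{(w,v)}-\mu\|(w,v)\|^2=\chi(v)\Big[\rho^2\big(\ip{h(\xi)}{\xi}+\nu v\|h(\xi)\|\big)-\mu v\Big]\ge0 .
\]

Write $G(w,1)=(G_1(w),G_2(w))$, so that $G_1=\rho(h(\xi)+\mu\xi)$ and $G_2=\nu\rho^2\|h(\xi)\|$. By \eqref{eq:trunc}, $\ip{h(\xi)}{\xi}\ge c-2\|h(\xi)\|\ge-\|h(\xi)\|^2/c$. Therefore $\|h(\xi)+\mu\xi\|^2\ge(1-2\mu/c)\|h(\xi)\|^2$, and for large $\kappa$
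\begin{equation}\label{eq:hidden}
G_2^2\le(1+\delta)\nu^2\rho^2\|G_1\|^2=\frac{(1+\delta)^3\nu^2}{c\kappa}\|G_1\|^2\le\alpha^2\|G_1\|^2 .
\end{equation}

\emph{Transfer to $\R^d$.}
We use a resisting oracle in the sense of~\cite{ny}. It maintains a subspace $V\subset\R^d$, initially $\{0\}$, and a linear isometry $I:V\to\ell^2$. Given a query $z$, it first extends $I$ so that $z\in V$. It then extends $I$ so that $G_1(Iz)\in I(V)$, and answers $I^{-1}G_1(Iz)$. A query adds at most two dimensions, and repeated queries get the same answer.

After at most $d/2-1$ queries, add $\hat z$ to $V$. Then $\dim V\le d-1$, so we may enlarge $V$ to a hyperplane $e^\perp$ with $\|e\|=1$. Define the isometry $\hat I:\R^d\to\ell^2\oplus\R$ by $\hat I(z+ve)=(Iz,v)$ for $z\in V$, and put
\[
g(z)=\hat I^{\,*}G\big(\hat I(z+e)\big).
\]
This operator satisfies Assumption~\ref{as:qsm} with $z^*=-e$ and $L=\kappa\mu$. At a queried point, $g(z)=I^{-1}G_1(Iz)+G_2(Iz)e$. By \eqref{eq:hidden}, the answer given there has relative error at most $\alpha$. Set $\tg=g$ at all other points. Since $\hat z\perp e$, we have $\|\hat z-z^*\|\ge1$. \qed

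\section{Missing proofs for Section~\ref{sec:spp}}\label{app:spp}

We first construct a function whose approximate stationary points reveal the end of a long hidden chain (Lemma~\ref{lem:F}). We then place it inside a quasi-strongly monotone problem.

Below, $C$ denotes absolute constants that may change from line to line, and derivatives are measured in operator norm. Put $\epsilon_0=1/100$ and $\epsilon_1=\epsilon_0/4$. Fix a nondecreasing $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $\omega_{a,b}(r)=\omega\big(\frac{r-a}{b-a}\big)$. The parameters of the construction are an integer $n\ge2$ and a real number $K\ge10^4$.

\subsection{A hidden chain}

Take a maximal set of unit vectors in $\R^n$ with pairwise angles at least $4/K$, and let $M$ be its size. The caps of angular radius $4/K$ around these vectors cover the sphere, and each has normalized measure at most $(4/K)^{n-1}$. So $M\ge(K/4)^{n-1}$.

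Let $X=\R\oplus\R^n\oplus\R^n$ and let $c_0$ be a unit vector in the first summand. Let $\mathcal C_1$ and $\mathcal C_2$ be copies of the above set in the other two summands; their elements are called \emph{codewords}. Put $N=\lfloor\sqrt M/10\rfloor$. A \emph{chain} is a sequence of distinct vectors $c_1,\dots,c_N$ with $c_j\in\mathcal C_1$ for odd $j$ and $c_j\in\mathcal C_2$ for even $j$. A \emph{lookup} of a codeword returns ``none'' if it is not in the chain. If it equals $c_j$, the lookup returns $j$ and its neighbors in the sequence $c_0,\dots,c_N$.

\begin{lemma}\label{lem:chain}
For a uniformly random chain, an algorithm that is given $c_1$ and makes at most $N-2$ lookups looks up $c_N$ with probability at most $1/50$.
\end{lemma}

\begin{proof}
Call a codeword \emph{named} if it is $c_1$ or has appeared in an answer. Call a lookup \emph{lucky} if it hits a chain vector that is not yet named. Until the first lucky lookup, the named codewords form an initial segment of the chain that grows by at most one per lookup. So $c_N$ cannot be looked up unless some lookup is lucky.

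Condition on a history without lucky lookups. In each $\mathcal C_i$, at least $M-2N$ codewords are neither named nor ruled out. The unnamed chain vectors in $\mathcal C_i$ form a uniformly random subset of them, of size at most $N$. Hence some lookup is lucky with probability at most $N^2/(M-2N)\le1/50$.
\end{proof}

Let $s_N=(N+1)/2$. Define $\gamma(s)=c_0$ for $s\le1/2$, $\gamma(s)=c_N$ for $s\ge s_N$, and
\[
\gamma(s)=c_{j-1}\cos\vartheta+c_j\sin\vartheta,\qquad\vartheta=\tfrac\pi2\,\omega(2s-j),\qquad s\in[\tfrac j2,\tfrac{j+1}2],\quad1\le j\le N .
\]
Consecutive $c_j$ are orthogonal. So $\gamma$ is a smooth curve on the unit sphere whose first three derivatives are bounded by $C$. Define an amplitude, a threshold and a width by
\begin{gather*}
A(s)=\omega_{-1/2,-1/4}(s)\,\big(1-\omega(s-s_N)\big),\qquad
\tau(s)=-\tfrac12+\tfrac34\,\omega_{1/4,3/8}(s),\\
\varrho(s)=\tfrac1{100}+\big(K^{-2}-\tfrac1{100}\big)\,\omega_{3/8,1/2}(s).
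\end{gather*}
For $\xi\in X$ and $s\in\R$ write $\lambda=\ip{\xi}{\gamma(s)}$ and $\xi^\perp=\xi-\lambda\gamma(s)$, and put
\[
\ell(\xi,s)=\lambda-\frac{\|\xi^\perp\|^2}{\varrho(s)}-\tau(s),\qquad
W(\xi,s)=A(s)\int_0^{\ell(\xi,s)}\omega(4r)\,dr .
\]
The integral lies between $0$ and $\|\xi\|+1/2$. Call $s$ \emph{active at $\xi$} if $s\in[-1/2,s_N+1]$ and $\ell(\xi,s)\ge0$. If $s$ is not active at $\xi$, then $W$ vanishes near $(\xi,s)$. Call $\xi$ \emph{terminal} if some $s>s_N$ is active at $\xi$.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] Two parameters active at the same $\xi$ differ by less than $2\pi$.
\item[(b)] In each $\mathcal C_i$, look up a codeword having the largest inner product with $\xi$. The two answers and $c_1$ determine $\gamma$ near every parameter active at $\xi$. If $\xi$ is terminal, one of the two codewords is $c_N$.
\end{enumerate}
\end{lemma}

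\begin{proof}
If $s\ge1/2$ is active, then $K^2\|\xi^\perp\|^2\le\lambda-1/4\le\lambda^2$. Thus
\begin{equation}\label{eq:cone}
\lambda\ge1/4,\qquad\|\xi^\perp\|\le\lambda/K .
\end{equation}

(a) Suppose that $s$ and $s'\ge s+2\pi$ are active. First let $s\ge1/2$. By \eqref{eq:cone}, the angle between $\gamma(s)$ and $\gamma(s')$ is at most $2/K$. But within $[-1/2,s_N+1]$ each $c_j$ enters $\gamma$ only on an interval of length at most $3/2$. So $\gamma(s)$ and $\gamma(s')$ involve different vectors $c_j$, at most one from each summand and with nonnegative coefficients. This gives $\ip{\gamma(s)}{\gamma(s')}\le\cos(4/K)$, a contradiction.

Now let $s<1/2$. Then $\gamma(s)=c_0\perp\gamma(s')$. With $\lambda'=\ip{\xi}{\gamma(s')}\ge1/4$, \eqref{eq:cone} gives $\ell(\xi,s)\le\lambda'/K-100\lambda'^2+1/2<0$, again a contradiction.

(b) On $(-\infty,1)$ the curve depends only on $c_0$ and $c_1$. Let $s\ge1$ be active. Some $c_j$ with $j\ge1$ has coefficient at least $1/\sqrt2$ in $\gamma(s)$. By \eqref{eq:cone}, the component of $\xi$ in the summand containing $c_j$ makes an angle at most $\arcsin(\sqrt2/K)<2/K$ with $c_j$. So $c_j$ is the codeword looked up in that summand, and the answer determines $\gamma$ near $s$. If $s>s_N$, then $j=N$.
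\end{proof}

\subsection{A potential with two control parameters}

Identify $\R^2$ with $\mathbb C$ and write $t=|t|e^{\ii\phi}$. With $a(t)=\omega_{1/4,1/2}(|t|)$, define
\[
U(\xi,t)=\tfrac12\|\xi\|^2-a(t)\big(1-\omega_{2,3}(\|\xi\|)\big)\sum_{s\in\phi+2\pi\mathbb Z}W(\xi,s).
\]
By Lemma~\ref{lem:local}(a), near any point at most one summand is nonzero. So $U$ is smooth, and $U-\frac12\|\xi\|^2$ and its derivatives up to order three are bounded by $K^C$. We have
\[
\nabla_\xi W=A\,\omega(4\ell)\,\big(\gamma-2\xi^\perp/\varrho\big),
\]
so $\ip{\nabla_\xi W}{\xi}\le\|\xi\|$. Since $W\ge0$ and the radial cutoff is nonincreasing,
\begin{equation}\label{eq:coercive}
\ip{\nabla_\xi U}{\xi}\ge\|\xi\|^2-\|\xi\| .
\end{equation}

Let $\xi'=\xi-\ip{\xi}{c_0}c_0$, $\zeta=\omega_{1/16,1/8}(\|\xi'\|)$ and $\sigma=\omega_{2/3,3/4}(\|\xi\|)$. Define the feedback
\[
T(\xi,t)=1-\zeta+\omega_{1/8,1/4}(|t|)\,e^{\ii\phi}\big(\zeta+\ii(2\sigma-\zeta)\big).
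\]
The map $T$ is smooth and does not depend on the chain. It satisfies $|T|\le3$, and its first two derivatives are bounded by $C$.

As the phase of $t$ turns, a well of $U$ travels along $\gamma$. The feedback advances the phase when $\xi$ is at the bottom of the well and moves it back when $\xi$ is on the rim. The next lemma shows that the system can rest only at the end of the curve. It is essential that the bound in part (a) does not depend on $K$.

\begin{lemma}\label{lem:rest}
Suppose $\|\nabla_\xi U(\xi,t)\|\le\epsilon_0$. Then:
\begin{enumerate}
\item[(a)] $\|\nabla_tU(\xi,t)\|\le C$;
\item[(b)] if also $|t-T(\xi,t)|\le\epsilon_0$, then $\xi$ is terminal.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|t|\le1/4$, then $\nabla_tU=0$, $\|\xi\|\le\epsilon_0$ and $T=1$, so both claims are trivial. Let $|t|>1/4$. By \eqref{eq:coercive}, $\|\xi\|\le1+\epsilon_0$, so the radial cutoff equals $1$ near $\xi$.

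If no $s\in\phi+2\pi\mathbb Z$ is active, then $\nabla_tU=0$ and $\|\xi\|\le\epsilon_0$. Otherwise let $s$ be the active one and put $b=a(t)A(s)\omega(4\ell)\in[0,1]$. Then
\[
\nabla_\xi U=(\lambda-b)\gamma+(1+2b/\varrho)\xi^\perp .
\]
The two terms are orthogonal, so
\begin{equation}\label{eq:crit}
\|\xi-b\gamma(s)\|\le\epsilon_0,\qquad 2b\,\|\xi^\perp\|/\varrho\le\epsilon_0 .
\end{equation}

(a) It suffices to bound
\[
\partial_s\ell=(1+2\lambda/\varrho)\ip{\xi^\perp}{\gamma'}+\varrho'\,\|\xi^\perp\|^2/\varrho^2-\tau' .
\]
The first two terms vanish for $s\le3/8$. For $s>3/8$ we have $\tau=1/4$, so $\lambda\ge1/4$ because $s$ is active. Then \eqref{eq:crit} gives $b\ge1/5$ and $\|\xi^\perp\|/\varrho\le1$. Hence $|\partial_s\ell|\le C$.

(b) Suppose that $|t-T|\le\epsilon_0$ and $\xi$ is not terminal.

If $\|\xi\|\le\epsilon_0$, then $T=1$. So $a(t)=1$ and we can take $|\phi|<1/4$. At $s=\phi$ we have $A=1$ and $\ell\ge-\epsilon_0-100\epsilon_0^2+1/2>1/4$. This parameter is active with $b=1$, which contradicts \eqref{eq:crit}.

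Thus $\|\xi\|>\epsilon_0$, and there is an active $s\in\phi+2\pi\mathbb Z$ with $s\le s_N$. If $s\ge1$, then $\|\xi'\|\ge\lambda\ge1/4$. Hence
\begin{equation}\label{eq:alt}
\zeta=1\quad\text{or}\quad-1/2\le s<1 .
\end{equation}
The number
\[
Te^{-\ii s}=(1-\zeta)\cos s+\zeta+\ii\nu,\qquad\text{where}\quad \nu=2\sigma-\zeta-(1-\zeta)\sin s,
\]
is within $\epsilon_0$ of the real number $|t|$. By \eqref{eq:alt} its real part is at least $\cos1>0.54$, so $a(t)=1$. Also $|\nu|\le\epsilon_0$. Since $\nu\ge2\sigma-1$, we get $\sigma<1$. Thus $\|\xi\|<3/4$, and $b<1$ by \eqref{eq:crit}.

\emph{Case $s\le1/4$.} Here $\gamma(s)=c_0$, $\tau=-1/2$ and $\varrho=1/100$. So \eqref{eq:crit} gives $\zeta=0$ and $\ell>1/4$. Then $A(s)=b<1$, which forces $-1/2\le s<-1/4$. Hence $\nu\ge\sin(1/4)>\epsilon_0$, a contradiction.

\emph{Case $s>1/4$.} Here $A(s)=1$, so $b<1$ forces $\ell<1/4$. If $\|\xi\|>2/3$, then \eqref{eq:crit} would give $b>1/2$, $\lambda>0.6$ and $\|\xi^\perp\|^2/\varrho\le\epsilon_0^2$, and therefore $\ell>1/4$. So $\|\xi\|\le2/3$ and $\sigma=0$. By \eqref{eq:alt}, $\nu\le-\sin(1/4)<-\epsilon_0$, a contradiction.
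\end{proof}

On $P=X\oplus\R^2$, with $p=(\xi,t)$, define $H_0(p)=(\nabla_\xi U,\ t-T)$ and
\[
H(p)=\big(1-\omega_{5,6}(\|p\|)\big)\frac{H_0(p)}{\sqrt{1+\|H_0(p)\|^2}}+\omega_{5,6}(\|p\|)\,p,\qquad u(p)=H(p)-p .
\]
Then $\|u\|\le7$, $u(p)=0$ for $\|p\|\ge6$, and the first two derivatives of $u$ are bounded by $K^C$.

By \eqref{eq:coercive} and $|T|\le3$, we have $\ip{H_0(p)}{p}\ge\|p\|^2-4\|p\|$. For $\|p\|\ge5$, $H(p)$ is therefore a convex combination of two vectors of norm at least $1/\sqrt2$ with nonnegative inner product. So $\|H(p)\|\ge1/2$ there. For $\|p\|<5$, the inequality $\|H(p)\|\le\epsilon_0/2$ implies $\|H_0(p)\|\le\epsilon_0$. Lemma~\ref{lem:rest}(b) now gives
\begin{equation}\label{eq:H}
\|H(p)\|\le\epsilon_0/2\quad\Longrightarrow\quad\text{the $X$-component of $p$ is terminal.}
\end{equation}

\subsection{Realizing the feedback by a gradient}

The field $H$ need not be a gradient. To enforce $t\approx T$ through a gradient, we adapt the gadget of Bernasconi and Castiglioni~\cite{bc,bcch}. It uses many copies of a hard inner problem with different quadratic terms, so that in one copy the quadratic term nearly cancels the influence of the rest of the system. Our feedback consists of two numbers that are needed only to constant accuracy. This is why an absolute number of copies suffices.

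\begin{lemma}\label{lem:F}
There is an absolute constant $C_0$ such that, for all $n\ge2$, $K\ge10^4$ and every chain, there is a $C^\infty$ function $F=Q+E$ on $\R^D$, $D\le C_0n$, with the following properties.
\begin{enumerate}
\item[(a)] $D$ and $Q$ depend only on $n$, and $Q$ is a quadratic form with a diagonal Hessian whose diagonal entries have absolute values in $[1,C_0]$.
\item[(b)] $|E|$, $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most $S:=K^{C_0}$ everywhere.
\item[(c)] $\nabla F(w)$ can be computed from $c_1$ and at most $C_0$ lookups. If $\|\nabla F(w)\|\le\epsilon_1$, one of them is a lookup of $c_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=1000$. An integer $m\ge2$ and a number $\Lambda\ge1$ will be fixed in Step~2; the constants in Steps~1 and~2 do not depend on them. The variable $w$ consists of $\xi\in X$ and of vectors $p_{ji},q_{ji}\in P$, where
\[
j=(r,l)\in\{1,2\}\times\{1,\dots,k\},\qquad -m\le i\le m .
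\]
The point $t=(t_1,t_2)$ is now a function of $w$:
\[
o_j=\omega_{1/2,1}\Big(\sum_i\|q_{ji}\|^2\Big),\qquad t_r=-3+\frac6k\sum_{l=1}^ko_{(r,l)} .
\]
With $T=(T_1,T_2)$, define
\begin{gather*}
\iota_{(r,l)}(\xi,t)=\omega\Big(\frac k6\big(T_r(\xi,t)+3\big)-l+1\Big),\qquad
\psi(y)=y\big(1-\omega_{2,3}(y)\big),\\
B(p,q)=\big(1-\omega_{1,2}(\|q\|^2)\big)\ip{q}{u(p)},\qquad B_j=\sum_iB(p_{ji},q_{ji}).
\end{gather*}
Finally, put
\[
F(w)=\Lambda U(\xi,t)+\sum_j\iota_j(\xi,t)B_j+\sum_{j,i}\Big(\ip{p_{ji}}{q_{ji}}+\frac{i\epsilon_1}2\psi(\|q_{ji}\|^2)\Big).
\]
Writing $(p,q)$ for $(p_{ji},q_{ji})$, we have
\begin{align}
\nabla_\xi F&=\Lambda\nabla_\xi U+\sum_jB_j\nabla_\xi\iota_j,\label{eq:dxi}\\
\nabla_{p_{ji}}F&=q+\iota_j\nabla_pB(p,q),\label{eq:dp}\\
\nabla_{q_{ji}}F&=p+\iota_j\nabla_qB(p,q)+\big(i\epsilon_1\psi'(\|q\|^2)+\Delta_j\big)q .\label{eq:dq}
\end{align}
Here, for $j=(r,l)$, the number
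\[
\Delta_j=\frac{12}k\,\omega_{1/2,1}'\Big(\sum_{i'}\|q_{ji'}\|^2\Big)\Big(\Lambda\,\partial_{t_r}U+\sum_{j'}B_{j'}\,\partial_{t_r}\iota_{j'}\Big)
\]
does not depend on $i$.

Call $\xi$ and the $X$-components of all $p_{ji}$ the \emph{sites} of $w$. Suppose that $\|\nabla F(w)\|\le\epsilon_1$ and that no site is terminal. Steps 1--4 derive a contradiction.

\emph{Step 1: $|B_j|\le C\ln m$.}
If $B(p_{ji},q_{ji})\ne0$, then $\|p_{ji}\|\le6$, $\|q_{ji}\|^2\le2$ and $\psi'(\|q_{ji}\|^2)=1$. Since $\|u\|\le7$, we have $\|\nabla_qB\|\le C$. So \eqref{eq:dq} gives $|i\epsilon_1+\Delta_j|\,\|q_{ji}\|\le C$. Together with $|B(p,q)|\le7\|q\|$, this shows that
\[
|B(p_{ji},q_{ji})|\le\frac C{1+|i\epsilon_1+\Delta_j|}\qquad\text{for all }i .
\]
The sum over $i$ is at most $C\ln m$, whatever the value of $\Delta_j$.

\emph{Step 2: choice of $\Lambda$ and $m$.}
By \eqref{eq:dxi} and Step~1, $\Lambda\|\nabla_\xi U\|\le C\ln m$. Take $\Lambda=C'\ln m$ with an absolute constant $C'$ so large that $\Lambda\ge1$ and
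\begin{equation}\label{eq:xirest}
\|\nabla_\xi U(\xi,t)\|\le\epsilon_0 .
\end{equation}
Lemma~\ref{lem:rest}(a) and Step~1 now give $|\Delta_j|\le C''\ln m$ with an absolute constant $C''$. Fix $m$ so that $C''\ln m\le m\epsilon_1$. Both $m$ and $\Lambda$ are absolute constants.

\emph{Step 3: $o_j=\iota_j$ whenever $\iota_j\in\{0,1\}$.}
If $\iota_j=0$, then \eqref{eq:dp} gives $\sum_i\|q_{ji}\|^2\le\epsilon_1^2$, so $o_j=0$.

Suppose that $\iota_j=1$ and $o_j<1$. Then $\|q_{ji}\|<1$ for all $i$, and \eqref{eq:dq} becomes
\[
\nabla_{q_{ji}}F=H(p_{ji})+(i\epsilon_1+\Delta_j)q_{ji}.
\]
By Step~2, some $i$ has $|i\epsilon_1+\Delta_j|\le\epsilon_1$. For this $i$ we get $\|H(p_{ji})\|\le2\epsilon_1=\epsilon_0/2$. By \eqref{eq:H} a site is terminal, which we excluded. So $\iota_j=1$ implies $o_j=1$.

\emph{Step 4: the contradiction.}
Fix $r$ and put $y=\frac k6(T_r+3)\in[0,k]$. Then $\iota_{(r,l)}=1$ for $l\le y$ and $\iota_{(r,l)}=0$ for $l\ge y+1$. By Step~3,
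\[
\lfloor y\rfloor\le\sum_lo_{(r,l)}\le\lceil y\rceil ,
\]
so $|t_r-T_r|\le6/k$. Thus $|t-T|\le6\sqrt2/k<\epsilon_0$. By \eqref{eq:xirest} and Lemma~\ref{lem:rest}(b), $\xi$ is terminal, a contradiction.

\emph{Step 5: conclusion.}
We have shown that $\|\nabla F(w)\|\le\epsilon_1$ forces a terminal site. The chain enters $\nabla F(w)$ only through derivatives of $U$ at the sites, and the number of sites is an absolute constant. So (c) follows by applying Lemma~\ref{lem:local}(b) to each site.

Put $Q=\frac\Lambda2\|\xi\|^2+\sum_{j,i}\ip{p_{ji}}{q_{ji}}$. In the orthonormal coordinates given by $\xi$ and $(p_{ji}\pm q_{ji})/\sqrt2$, its Hessian is diagonal with entries $\Lambda$ and $\pm1$. This gives (a), and clearly $D\le Cn$. The difference $E=F-Q$ is built by an absolute number of sums, products and compositions from bounded functions whose first two derivatives are at most $K^C$. This gives (b).
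\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

As before, take $z^0=0$ and $R=1$. It suffices to construct instances whose condition number is at most $\kappa$.

\emph{The instance.}
Let $n=\lfloor d/(2C_0)\rfloor$ and $d'=d-D\ge d/2$; the value of $K$ is chosen below. Draw a uniformly random chain and, independently, a uniform point $v^*$ of the unit ball of $\R^{d'}$. For a large absolute constant $C_1$ put
\[
\rho=\frac{\alpha\epsilon_1}{2C_1K^2S^2},\qquad\mu=C_1K^2S^2\rho^2=\frac{\alpha\epsilon_1\rho}2,\qquad\chi(v)=\omega_{1/2,1}(K\|v-v^*\|).
\]
For $z=(w,v)\in\R^D\times\R^{d'}$ define the $C^\infty$ function
\[
f(w,v)=Q(w)+\chi(v)\rho^2E(w/\rho)+\mu\|v-v^*\|^2 .
\]
The maximizing variables are the coordinates of $w$ in which $Q$ is concave. All other variables are minimizing. Let $\Sigma$ be the reflection of $\R^D$ that changes the signs of the maximizing coordinates. Then $\ip{\Sigma\nabla Q(w)}{w}\ge\|w\|^2$, and the operator of $f$ is
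\[
g(z)=\Big(\Sigma\nabla Q(w)+\chi(v)\rho\,\Sigma\nabla E(w/\rho),\ \ \rho^2E(w/\rho)\nabla\chi(v)+2\mu(v-v^*)\Big).
\]

\emph{Assumption~\ref{as:qsm} holds.}
Let $z^*=(0,v^*)$ and $r=\|v-v^*\|$, and note that $\mu\le1/2$. If $r\le1/(2K)$, then $\chi$ and $\nabla\chi$ vanish, and $\ip{g(z)}{z-z^*}\ge\|w\|^2+2\mu r^2$.

If $r>1/(2K)$, then $\mu r^2\ge C_1S^2\rho^2/4$. Using $r\|\nabla\chi\|\le C$ and taking $C_1$ large, we get
\begin{align*}
\ip{g(z)}{z-z^*}&\ge\|w\|^2-\rho S\|w\|-C\rho^2S+2\mu r^2\\
&\ge\tfrac12\|w\|^2-C\rho^2S^2+2\mu r^2\ \ge\ \mu\|z-z^*\|^2 .
\end{align*}

Since $\|\nabla\chi\|\le CK$, $\|\nabla^2\chi\|\le CK^2$ and $K\rho\le1$, we have $\|\nabla^2f\|\le CS$. The condition number is therefore at most
\[
\frac{CS}{\mu}\le\frac{CK^2S^3}{\alpha^2}\le\frac{K^{C_2}}{\alpha^2}
\]
for an absolute constant $C_2$. Choose $K=(\alpha^2\kappa)^{1/C_2}$, so that this bound equals $\kappa$. If $C_*$ is large, then $K\ge10^4$ and $n\ge2$.

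\emph{The oracle.}
Define
\[
g_0(w,v)=\big(\rho\,\Sigma\nabla F(w/\rho),\ 2\mu v\big).
\]
This map does not depend on $v^*$. Call $z$ \emph{revealing} if $\|v-v^*\|\le1/K$ or $\|\nabla F(w/\rho)\|\le\epsilon_1$. Let $\tg=g$ at revealing points and $\tg=g_0$ elsewhere. At a point that is not revealing, $g=g_0-(0,2\mu v^*)$ and $\|g\|\ge\epsilon_1\rho$. Hence
\[
\|\tg-g\|\le2\mu=\alpha\epsilon_1\rho\le\alpha\|g\| ,
\]
and $\tg$ is an $\alpha$-oracle for $g$.

\emph{The number of calls.}
Recall that $N=\lfloor\sqrt M/10\rfloor$ and $M\ge(K/4)^{n-1}$. If $C_*$ is large, then $n$ is large enough that $C_0K^{n/5}\le N-2$ for all $K\ge10^4$. Consider a method that makes at most $K^{n/5}$ calls. Run it with the answers $g_0$ in place of $\tg$, using the same random seed. This run is independent of $v^*$. We bound the probabilities of three events in it.
\begin{enumerate}
\item Some query has $\|\nabla F(w/\rho)\|\le\epsilon_1$. By Lemma~\ref{lem:F}(c), the run can be simulated with at most $N-2$ lookups, and on this event the simulation looks up $c_N$. By Lemma~\ref{lem:chain}, the probability is at most $1/50$.
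\item Some query has $\|v-v^*\|\le1/K$. The probability is at most $K^{n/5}K^{-d'}$.
\item The $v$-component of the output is within $1/2$ of $v^*$. The probability is at most $2^{-d'}$.
\end{enumerate}
For large $C_*$ these probabilities sum to at most $0.1$. Outside the three events no query is revealing, so the run coincides with the run on $\tg$, and $\|\hat z-z^*\|>1/2$. By averaging, there are a fixed chain and a fixed $v^*$ for which this happens with probability at least $0.9$ over the seed.

Finally, $n\ge d/(4C_0)$, so $K^{n/5}\ge(\alpha^2\kappa)^{c_*d}$ with $c_*=1/(20C_0C_2)$. \qed

\end{document}
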